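\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\bspan}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Supporting hyperplanes with bounded memory]{Strong convergence of alternating projections accelerated by a bounded number of supporting hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating projections onto closed affine subspaces of a Hilbert space can be accelerated by projecting onto intersections of supporting hyperplanes found earlier. Pang proved strong convergence when the stored normals span the whole past displacement, or when the steps are uniformly well conditioned. We prove strong convergence for bounded memory, with any rule for discarding hyperplanes and no conditioning assumption, provided that each stored hyperplane detects a fixed fraction of the infeasibility at the time it is found. This proviso is automatic for Pang's second algorithm on two subspaces, for the remotest set order, and for cyclic projections with one hyperplane per sweep. It cannot be omitted: with three subspaces in cyclic order and the last two hyperplanes stored, strong convergence can fail. We also give an error bound that does not involve the angles between the subspaces.
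\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider closed linear subspaces $M_1,\dots,M_k$ of a real Hilbert space $X$, with intersection $M$. By the theorem of von Neumann \cite{vN} and Halperin \cite{Hal}, the points $(P_{M_k}\cdots P_{M_1})^nx_0$ converge strongly to $P_Mx_0$. The same holds for affine subspaces with a common point, by translation.

Pang \cite{Pang} proposed two accelerations of this method, which we recall as Algorithms \ref{alg:1} and \ref{alg:2}. Iteration $i$ uses a subspace $M_{l_i}$ to find a hyperplane containing $M$, with normal $a_i$. It then projects onto the intersection of the hyperplanes indexed by a set $J_i$. His convergence results are as follows.

\begin{thm}\label{thm:Pang}
(Pang \cite[Section 3]{Pang}) Assume:
\begin{enumerate}
\item[(A)] For some $\bar p$ and all $i$, every admissible index $l$ occurs among $l_i,\dots,l_{i+\bar p}$.
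\end{enumerate}
Then Algorithm \ref{alg:1} converges strongly to $P_Mx_0$ under either condition below, and Algorithm \ref{alg:2} does so under the first.
\begin{enumerate}
\item[(B)] $x_0-x_i\in\bspan\{a_j:j\in J_i\}$ for all $i$.
\item[(B$'$)] For some $K$ and all $i$, one has $x_i-P_{M_{l_i}}x_i=\sum_l\tilde v_{i,l}$ and $P_{M_{l_i}}x_i-x_{i+1}=\sum_lv_{i,l}$, where $\tilde v_{i,l},v_{i,l}\in M_l^\perp$ and
\[
\sum_l\big(\|\tilde v_{i,l}\|^2+\|v_{i,l}\|^2\big)\le K\|x_i-x_{i+1}\|^2.
\]
\end{enumerate}
\end{thm}

The experiments in \cite{Pang} store the last $q$ hyperplanes, and it is noted there that this violates (B). Condition (B$'$) forbids steps that are more than a constant times longer than the longest ordinary projection step (see Example \ref{exa:long}). Pang explains why his proof needs extra conditions, but his example uses hyperplanes that the algorithm does not generate. It leaves open whether (A) alone suffices.

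Similar restrictions appear for sequential subspace optimization. There, strong convergence is obtained in \cite{SSL} under additional hypotheses, one of which resembles (B), and in \cite{WS}, for nonlinear equations, under a bound on the coefficients of the steps. The line search of Gearhart and Koshy \cite{GK,BDHP,Tam} uses a single hyperplane. Its extension to several past iterates is studied for finite linear systems in \cite{Rie,HR}, and memory rules for smooth strongly convex minimization are studied in \cite{KDG}. For projections without memory, strong convergence is known under (A) \cite{Sak}, and also when the subspace used is nearly the remotest one \cite{Jon,Tem,BK}.

\subsection{Contributions of this paper}

Our main result, Theorem \ref{thm:main}, replaces (A) and (B$'$) by strictly weaker hypotheses and applies to both algorithms. A step may contain an arbitrary linear combination of $q$ stored normals, however close these are to linear dependence. We obtain strong convergence, for every memory size and every rule for discarding hyperplanes, in these cases (Corollary \ref{cor:memory}):
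\begin{itemize}
\item Algorithm \ref{alg:2} for two subspaces, which is the better performing method in the experiments of \cite{Pang};
\item Algorithms \ref{alg:1} and \ref{alg:2} for any $k$, when a nearly remotest subspace is used;
\item cyclic projections for any $k$, with one hyperplane per sweep (Algorithm \ref{alg:3}).
\end{itemize}
Theorem \ref{thm:rate} adds an error bound, which also allows the memory to grow slowly. Condition (B) remains a separate sufficient condition.

Theorem \ref{thm:counter} shows that (A) alone does not suffice. Together with Corollary \ref{cor:A}, it shows that under (A), storing the last two hyperplanes in Algorithm \ref{alg:1} guarantees strong convergence exactly when $k\le2$.

We use several known ideas. Testing against an iterate with small residual goes back to Jones \cite{Jon}, and Proposition \ref{prop:Cauchy} has the form of an inequality of Sakai \cite{Sak}. The recursion behind Theorem \ref{thm:rate} follows DeVore and Temlyakov \cite{DT}. Slow rotation by projections, used in Theorem \ref{thm:counter}, appears in \cite{Hun,KP,Pang}.

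\subsection{Notation}

We write $r(z):=\max_l\dist(z,M_l)$. This is a continuous seminorm with kernel $M$, and
\begin{equation}\label{eq:dual}
|\langle\xi,z\rangle|\le\|\xi\|\,r(z)\quad\text{for all }\xi\in M_l^\perp\text{ and }z\in X.
\end{equation}
The steps of an algorithm are $d_i:=x_i-x_{i+1}$. Intervals of indices consist of integers.

\section{Algorithms}

We state the algorithms for linear subspaces, so that all hyperplanes pass through $0$, and we let them run indefinitely.

\begin{algorithm}\label{alg:1}
(Pang's first acceleration) Start from $x_0\in X$. For $i=0,1,\dots$:

\textbf{Step 1:} Pick $l_i\in\{1,\dots,k\}$ and put $a_i=x_i-P_{M_{l_i}}x_i$.

\textbf{Step 2:} Pick $J_i\subset\{0,\dots,i\}$ containing $i$. Let $x_{i+1}$ be the projection of $x_i$ (equivalently, of $x_i-a_i$) onto $\{a_j:j\in J_i\}^\perp$.
\end{algorithm}

\begin{algorithm}\label{alg:2}
(Pang's second acceleration) Start from $x_0\in M_1$. In Step 1, pick $l_i\in\{2,\dots,k\}$ and put $a_i=x_i-P_{M_1}P_{M_{l_i}}x_i$. Step 2 is unchanged.
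\end{algorithm}

\begin{algorithm}\label{alg:3}
(One hyperplane per sweep) Start from $x_0\in X$. In Step 1, put $a_i=x_i-P_{M_k}\cdots P_{M_1}x_i$. Step 2 is unchanged.
\end{algorithm}

With $J_i=\{i\}$, Algorithm \ref{alg:3} is the method of \cite{GK}. In the affine case its hyperplane is found by adding the equations of the $k$ hyperplanes met during the sweep, as in \cite{Tam}.

To treat the algorithms together, let $Y=M_1$ for Algorithm \ref{alg:2} and $Y=X$ otherwise. By induction, $x_i,a_i\in Y$ for all $i$. We can then write
\[
a_i=P_Y\sum_{l=1}^kb_{i,l},\quad\text{where }b_{i,l}\in M_l^\perp.
\]
In Algorithms \ref{alg:1} and \ref{alg:2}, we take $b_{i,l_i}=x_i-P_{M_{l_i}}x_i$ and the other terms zero. In Algorithm \ref{alg:3}, $b_{i,l}$ is the vector subtracted by the $l$th projection of the sweep. Put
\[
s_i:=\sum_l\|b_{i,l}\|\quad\text{and}\quad\mu_i:=\langle a_i,x_i\rangle/s_i,
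\]
with $\mu_i:=0$ if $s_i=0$.

\begin{prop}\label{prop:basic}
(Basic properties) The following hold for all $i$.
\begin{enumerate}
\item $x_0-x_i\in M^\perp$ and $\|x_i\|^2-\|x_{i+1}\|^2=\|d_i\|^2$. If $r(x_i)=0$, then all later iterates equal $x_i$.
\item $|\langle a_i,z\rangle|\le s_ir(z)$ for all $z\in Y$, and $\mu_i\le\|d_i\|$.
\item In Algorithms \ref{alg:1} and \ref{alg:2}, $\mu_i=\dist(x_i,M_{l_i})$. In Algorithm \ref{alg:3}, $\mu_i\ge r(x_i)/(2k)$.
\end{enumerate}
\end{prop}

\begin{proof}
The first part of (2) follows from \eqref{eq:dual}, and the second from $\langle a_i,x_i\rangle=\langle a_i,d_i\rangle\le s_i\|d_i\|$. Since $M\subset Y$, all normals lie in $M^\perp$. Each step is thus a projection onto a subspace containing $M$, which gives (1).

In Algorithms \ref{alg:1} and \ref{alg:2}, $\langle a_i,x_i\rangle=\langle b_{i,l_i},x_i\rangle=s_i^2$. In Algorithm \ref{alg:3}, the sweep is a path of length $s_i$ that meets every $M_l$, so $r(x_i)\le s_i$. Also,
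\[
2\langle a_i,x_i\rangle\ge\|x_i\|^2-\|x_i-a_i\|^2=\sum_l\|b_{i,l}\|^2\ge s_i^2/k.
\]
This proves (3).
\end{proof}

\begin{defn}
(Remote indices and bounded memory) Let $\tau\in(0,1]$, and let $q\ge0$ be an integer. An index $j$ is \emph{$\tau$-remote} if $\mu_j\ge\tau r(x_j)$. A sequence of sets $\{G_i\}_{i\ge0}$ is a \emph{$q$-memory} if, with $G_{-1}=\emptyset$,
\[
|G_i|\le q\quad\text{and}\quad G_i\subset G_{i-1}\cup\{i\}\quad\text{for all }i.
\]
\end{defn}

In a $q$-memory, a hyperplane may be kept for any length of time, but it does not return after being discarded. Sliding windows, periodic restarts and adaptive deletion rules are all included.

\section{Strong convergence results}

Our substitute for (B$'$) is based on the following decomposition of the steps.
\begin{enumerate}
\item[(C)] There are a $q$-memory $\{G_i\}$ consisting of $\tau$-remote indices, with $G_i\subset J_i$, and vectors $\xi_{i,l}\in M_l^\perp$ such that
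\[
d_i-\sum_{l=1}^k\xi_{i,l}\in\bspan\{a_j:j\in G_i\}\quad\text{for all }i.
\]
\end{enumerate}
Only the vectors $\xi_{i,l}$ will be required to be small. We set
\[
\nu_i:=\sum_l\|\xi_{i,l}\|,\qquad\varepsilon_i:=\|d_i\|^2+\nu_ir(x_i),\qquad E(m,n):=\sum_{i=m}^{n-1}\varepsilon_i.
\]
Two facts will be used repeatedly. The definition of a $q$-memory gives
\begin{equation}\label{eq:persist}
j\in G_i\text{ and }j<h\le i+1\quad\Longrightarrow\quad j\in G_{h-1}\text{ and }x_h\perp a_j.
\end{equation}
Proposition \ref{prop:basic}(1) gives, for $u\le v$ and $z\in X$,
\begin{equation}\label{eq:polar}
2\langle x_u-x_v,z\rangle=\sum_{i=u}^{v-1}\|d_i\|^2+\|x_v-z\|^2-\|x_u-z\|^2.
\end{equation}

By \eqref{eq:persist}, the matrix $(\langle a_j,x_h\rangle)_{j,h\in G_i}$ is triangular, and remoteness controls its pivots. The next lemma uses this matrix in place of the Gram matrix of the normals.

\begin{lem}\label{lem:elim}
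(Eliminating the stored normals) Assume (C). Let $m\le u<v$, with $r(x_i)>0$ for $i<v$. Suppose that $\Gamma\ge0$ satisfies
\begin{equation}\label{eq:life}
\|x_{i+1}-x_j\|^2\le\Gamma E(j,i+1)\quad\text{whenever }m\le j\le i<v\text{ and }j\in G_i.
\end{equation}
If $z\in Y$ is orthogonal to $a_j$ for all $j\in G_u\cap[0,m)$, then
\[
|\langle x_u-x_v,z\rangle|\le\kappa(\Gamma)\,r(z)\sum_{i=m}^{v-1}\frac{\varepsilon_i}{\min_{m\le j\le i}r(x_j)},
\]
where $\kappa(\Gamma):=\Lambda\,(1+q^2(1+\Gamma))$ and $\Lambda:=(1+1/\tau)^q$.
\end{lem}

\begin{proof}
\textbf{Step 1: A single iteration.}
Fix $i\in[u,v)$, and let $j_1<\dots<j_p$ be the elements of $G_i$ that are at least $m$. Put $z_0=z$, and for $h=1,\dots,p$ put
\[
\beta_{i,j_h}=\frac{\langle a_{j_h},z_{h-1}\rangle}{\langle a_{j_h},x_{j_h}\rangle},\qquad z_h=z_{h-1}-\beta_{i,j_h}x_{j_h}\in Y.
\]
The denominator is $s_{j_h}\mu_{j_h}$, which is positive because $\mu_{j_h}\ge\tau r(x_{j_h})>0$. By Proposition \ref{prop:basic}(2), $|\beta_{i,j_h}|\,r(x_{j_h})\le r(z_{h-1})/\tau$. Hence $r(z_h)\le(1+1/\tau)r(z_{h-1})$, and
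\begin{equation}\label{eq:beta}
r(z_p)\le\Lambda r(z),\qquad|\beta_{i,j}|\le\Lambda r(z)/r(x_j).
\end{equation}
By construction $z_h\perp a_{j_h}$. By \eqref{eq:persist}, $x_{j_h}\perp a_j$ for all $j\in G_i$ with $j<j_h$, and $G_i\cap[0,m)\subset G_u$. Therefore $z_p\perp a_j$ for every $j\in G_i$. Now (C) and \eqref{eq:dual} yield
\begin{equation}\label{eq:one}
\Big|\langle d_i,z\rangle-\sum_{j\in G_i,\ j\ge m}\beta_{i,j}\langle d_i,x_j\rangle\Big|=|\langle d_i,z_p\rangle|\le\Lambda r(z)\nu_i.
\end{equation}

\textbf{Step 2: Summing over the lifetime of a hyperplane.}
Fix $j\in[m,v)$. The set $I_j:=\{i<v:j\in G_i\}$ is empty or is an interval starting at $j$. Let $E_j:=\sum_{i\in I_j}\varepsilon_i$.

The number $\beta_{i,j}$ depends on $i$ only through $G_i\cap[m,j]$. For $i\in I_j$, this set is nonempty, has at most $q$ elements, and can only shrink as $i$ increases. So $I_j\cap[u,v)$ splits into at most $q$ intervals $[u',v')$ on which $\beta_{i,j}$ is constant. For each of them, \eqref{eq:life} shows that $\|x_{u'}-x_j\|^2$ and $\|x_{v'}-x_j\|^2$ are at most $\Gamma E_j$. By \eqref{eq:polar},
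\[
\Big|\sum_{i=u'}^{v'-1}\langle d_i,x_j\rangle\Big|=|\langle x_{u'}-x_{v'},x_j\rangle|\le(1+\Gamma)E_j.
\]
Summing \eqref{eq:one} over $i\in[u,v)$ and using \eqref{eq:beta}, we get
\[
|\langle x_u-x_v,z\rangle|\le\Lambda r(z)\Big[\sum_{i=u}^{v-1}\nu_i+q(1+\Gamma)\sum_{j=m}^{v-1}\frac{E_j}{r(x_j)}\Big].
\]
Finally, $\nu_i\le\varepsilon_i/r(x_i)$, and each $\varepsilon_i$ occurs in at most $q$ of the sums $E_j$, all with $m\le j\le i$. The lemma follows.
\end{proof}

We now remove hypothesis \eqref{eq:life}. While a hyperplane is stored, it occupies one of the $q$ places in the memory, and this permits an induction.

\begin{prop}\label{prop:Cauchy}
(Cauchy estimate) There is a constant $C=C(q,\tau)$ such that, under (C),
\begin{equation}\label{eq:Cauchy}
\|x_m-x_n\|^2\le C\,E(m,n)\quad\text{for all }m<n.
\end{equation}
Moreover, $\kappa(C)\le(2/\tau)^{c_*(q+1)^2}$ for an absolute constant $c_*$.
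\end{prop}

\begin{proof}
By Proposition \ref{prop:basic}(1), we need only consider those $n$ for which $r(x_i)>0$ for all $i<n$. Define $C_{q+1}=0$ and
\[
C_p=25^{q+1}\big(1+2\kappa(1+C_{p+1})\big)\quad\text{for }p=q,\dots,0.
\]
We show by downward induction on $p$ that
\[
\|x_m-x_n\|^2\le C_pE(m,n)\quad\text{whenever }m<n\text{ and }|G_{n-1}\cap[0,m)|\ge p.
\]
This is vacuous for $p=q+1$. Assume it for $p+1$, and let $m<n$ satisfy $|G_{n-1}\cap[0,m)|\ge p$.

\textbf{Step 1: Hypothesis \eqref{eq:life} holds for $v\le n$ with $\Gamma=1+C_{p+1}$.}
Let $m\le j\le i<n$ and $j\in G_i$. The case $j=i$ is clear. If $j<i$, then $G_i\cap[0,j+1)$ contains both $j$ and $G_{n-1}\cap[0,m)$. The induction hypothesis thus applies to the pair $(j+1,i+1)$, and
\[
\|x_{i+1}-x_j\|\le\sqrt{\varepsilon_j}+\sqrt{C_{p+1}E(j+1,i+1)}\le\sqrt{\Gamma E(j,i+1)}.
\]

\textbf{Step 2: Testing against an iterate of least residual.}
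The set $G_i\cap[0,m)$ can only shrink as $i$ runs through $[m,n)$. Choose $m=n_0<\dots<n_b=n$, with $b\le q+1$, so that it is constant on each $[n_{h-1},n_h)$.

Fix $h$, and let $c\in[m,n_h]$ minimize $r(x_c)$. By \eqref{eq:persist}, $x_c\perp a_j$ for all $j\in G_{n_h-1}\cap[0,m)$. So Lemma \ref{lem:elim} applies with $z=x_c$ whenever $n_{h-1}\le u<v\le n_h$. By the choice of $c$, it gives $|\langle x_u-x_v,x_c\rangle|\le\kappa(\Gamma)E(m,n)$. With $\Theta:=\sqrt{(1+2\kappa(\Gamma))E(m,n)}$, formula \eqref{eq:polar} then gives
\begin{equation}\label{eq:Theta}
\big|\|x_u-x_c\|^2-\|x_v-x_c\|^2\big|\le\Theta^2\quad\text{for all }u,v\in[n_{h-1},n_h].
\end{equation}

\textbf{Step 3: Joining the intervals.}
Let $R_h:=\max_{m\le i\le n_h}\|x_i-x_m\|$. If $c\le n_{h-1}$, then $\|x_{n_{h-1}}-x_c\|\le2R_{h-1}$. Otherwise \eqref{eq:Theta} with $v=c$ gives $\|x_{n_{h-1}}-x_c\|\le\Theta$. In both cases, \eqref{eq:Theta} shows for $v\in[n_{h-1},n_h]$ that
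\[
\|x_v-x_{n_{h-1}}\|\le2\|x_{n_{h-1}}-x_c\|+\Theta\le4R_{h-1}+3\Theta.
\]
Thus $R_h\le5R_{h-1}+3\Theta$. As $R_0=0$, we obtain $R_b\le5^{q+1}\Theta$, which completes the induction.

Take $C=C_0$. In each of the $q+1$ steps of the recursion, $2+C_p$ grows by a factor of at most $(2/\tau)^{c'(q+1)}$, with $c'$ absolute. This gives the bound on $\kappa(C)$.
\end{proof}

\begin{thm}\label{thm:main}
(Strong convergence) Suppose that Algorithm \ref{alg:1}, \ref{alg:2} or \ref{alg:3} satisfies (C) with
\begin{equation}\label{eq:sum}
\sum_{i=0}^\infty\nu_i\,r(x_i)<\infty.
\end{equation}
Then $\{x_i\}$ converges strongly. The limit is $P_Mx_0$ if infinitely many indices are $\tau$-remote, or if every admissible $l$ is chosen infinitely often in Algorithm \ref{alg:1} or \ref{alg:2}.
\end{thm}

\begin{proof}
We have $\sum_i\|d_i\|^2\le\|x_0\|^2$, so $\sum_i\varepsilon_i<\infty$. By \eqref{eq:Cauchy}, the iterates converge to some $\bar x\in Y$, and $x_0-\bar x\in M^\perp$. Also $\mu_i\le\|d_i\|\to0$. Under the first hypothesis, this gives $r(\bar x)=0$. Under the second, Proposition \ref{prop:basic}(3) gives $\bar x\in M_l$ for all admissible $l$. Either way $\bar x\in M$, and so $\bar x=P_Mx_0$.
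\end{proof}

\begin{cor}\label{cor:memory}
(Bounded memory with any deletion rule) Let $\{J_i\}$ be a $q$-memory for some $q$. Then $x_i\to P_Mx_0$ strongly in each of these cases:
\begin{enumerate}
\item Algorithm \ref{alg:2} with $k=2$;
\item Algorithm \ref{alg:1} or \ref{alg:2}, if $\dist(x_i,M_{l_i})\ge\tau r(x_i)$ for some $\tau\in(0,1]$ and all $i$;
\item Algorithm \ref{alg:3}.
\end{enumerate}
\end{cor}

\begin{proof}
By Proposition \ref{prop:basic}(3), all indices are remote, with parameters $1$, $\tau$ and $1/(2k)$ respectively. Apply Theorem \ref{thm:main} with $G_i=J_i$ and $\xi_{i,l}=0$.
\end{proof}

The first part of the next result contains the (B$'$) case of Theorem \ref{thm:Pang}.

\begin{cor}\label{cor:A}
(Orders satisfying (A)) Under (A), Algorithm \ref{alg:1} converges strongly to $P_Mx_0$ in each of these cases:
\begin{enumerate}
\item (C) holds with $\sum_i\nu_i^2<\infty$, as it does under (B$'$);
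\item $\{J_i\}$ is a $q$-memory, and every $J_i$ with more than one element consists of $\tau$-remote indices;
\item $k=2$ and $J_i\subset\{i-1,i\}$ for all $i$.
\end{enumerate}
\end{cor}

\begin{proof}
Condition (A) and $\dist(x_j,M_{l_j})\le\|d_j\|$ give $r(x_i)\le\sum_{j=i}^{i+\bar p}\|d_j\|$. Hence $\sum_ir(x_i)^2<\infty$. We check \eqref{eq:sum} in each case.

(1) Use the Cauchy--Schwarz inequality. Under (B$'$), take $G_i=\emptyset$ and $\xi_{i,l}=\tilde v_{i,l}+v_{i,l}$, so that $\nu_i\le\sqrt{2kK}\,\|d_i\|$.

(2) Let $G_i$ consist of the $\tau$-remote indices in $J_i$. If $G_i=J_i$, take $\nu_i=0$. Otherwise $J_i=\{i\}$ and $d_i=a_i\in M_{l_i}^\perp$, so we can take $\nu_i=\|d_i\|$. Now apply (1).

(3) Take $G_i=\emptyset$. Call $i$ \emph{mixed} if $J_i=\{i-1,i\}$, $l_{i-1}\ne l_i$, and both $a_{i-1}$ and $a_i$ are nonzero. If $i$ is not mixed, then $x_i-a_i\perp a_j$ for $j\in J_i$. So $d_i=a_i$, and we take $\nu_i=\|d_i\|$. These indices contribute a finite amount to \eqref{eq:sum}.

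Let $i$ be mixed, and let $\varphi_i$ be the angle between $a_{i-1}$ and $a_i$. Since $x_i\perp a_{i-1}$ and $\langle x_i,a_i\rangle=\|a_i\|^2$, we have $\sin\varphi_i>0$ and
\begin{equation}\label{eq:two}
d_i=\frac{\|a_i\|}{\sin^2\varphi_i}\Big(\frac{a_i}{\|a_i\|}-\cos\varphi_i\frac{a_{i-1}}{\|a_{i-1}\|}\Big),\qquad\|d_i\|=\frac{\|a_i\|}{\sin\varphi_i}.
\end{equation}
Thus we can take $\nu_i\le2\|d_i\|/\sin\varphi_i$, and $\|d_i-a_i\|=|\cos\varphi_i|\,\|d_i\|$.

If $i-1$ is also mixed, then $l_{i-2}=l_i$, so $\langle a_{i-2},a_i\rangle=\langle a_{i-2},x_i\rangle=0$. Bessel's inequality gives $|\cos\varphi_{i-1}|\le\sin\varphi_i$. If $i-1$ is not mixed, then $d_{i-1}=a_{i-1}$. In both cases,
\[
\dist(x_i,M_{l_{i-1}})\le\|d_{i-1}-a_{i-1}\|\le\|d_{i-1}\|\sin\varphi_i.
\]
Since $\dist(x_i,M_{l_i})=\|d_i\|\sin\varphi_i$, we get $\nu_ir(x_i)\le2(\|d_{i-1}\|^2+\|d_i\|^2)$, which is summable.
\end{proof}

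We now show that remoteness cannot be removed from part (2), and that $k=2$ cannot be replaced by $k=3$ in part (3).

\begin{thm}\label{thm:counter}
(Condition (A) is not sufficient) There are three closed subspaces of a separable Hilbert space and a point $x_0$ for which Algorithm \ref{alg:1}, with the order $1,2,3,1,2,3,\dots$ and $J_i=\{i-1,i\}$ for $i\ge1$, does not converge strongly.
\end{thm}

\begin{proof}
In each cycle, the normals from $M_2$ and $M_3$ will be almost parallel, and their span will contain a step along a slowly rotating path. We first prescribe the iterates as formal vectors, and then find an inner product for which the algorithm produces them.

\textbf{Step 1: A slowly rotating path.}
In $\ell^2$, for $n=1,2,\dots$, move along the quarter circle from the $n$th standard basis vector to the next one in $2^n$ equal steps. This gives unit vectors $\hat u_0,\hat u_1,\dots$. The angles $\delta_t$ between $\hat u_{t-1}$ and $\hat u_t$ lie in $(0,\pi/4]$ and are square summable. Put $u_t=(\prod_{s=1}^t\cos^2\delta_s)\hat u_t$.

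The norms $\|u_t\|$ are bounded away from zero, and each $u_s$ is orthogonal to all but finitely many $u_t$. In particular, $\{u_t\}$ is not Cauchy. Let $\sigma_0=1$, and for $t\ge1$ let
\[
\sigma_t:=\langle u_{t-1},u_t\rangle-\|u_t\|^2=\|u_t\|^2\Big(\frac1{\cos\delta_t}-1\Big)>0.
\]
Choose $\alpha_t>0$ with $2\alpha_t^2\le\sigma_t$ and $\alpha_{t+1}\le\alpha_t/32$ for all $t\ge0$.

\textbf{Step 2: Relations that force the trajectory.}
Let $V$ be the algebraic direct sum of three-dimensional spaces $V_t$, $t\ge0$, with bases $p_t,f_t,g_t$. For numbers $\lambda_t>0$ to be chosen, define
\begin{gather*}
x_{3t}=p_t+2f_t-g_t,\qquad x_{3t+1}=p_t+f_t,\qquad x_{3t+2}=y_t:=p_t-g_t,\\
w_t=y_t-x_{3t+3},\qquad h_t=f_t+\lambda_tw_t.
\end{gather*}
Suppose that an inner product on $V$ satisfies:
\begin{enumerate}
\item[(R1)] $f_s-g_s\perp x_{3t+1}$ and $f_s\perp p_t$, for all $s$ and $t$;
\item[(R2)] $y_t\perp\{f_t,g_t\}$ and $w_t\perp\{p_{t+1},x_{3t+3}\}$, for all $t$;
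\item[(R3)] $h_s\perp y_t$ for $s\ne t$, and $h_s\perp f_t$ for $s<t$.
\end{enumerate}
Let $X$ be the completion of $V$, and put
\[
M_1=\{f_t-g_t:t\ge0\}^\perp,\quad M_2=\{f_t:t\ge0\}^\perp,\quad M_3=\{h_t:t\ge0\}^\perp.
\]
By (R3), $h_s\perp x_{3t}=y_t+2f_t$ for all $t>s$. Hence $h_s\perp w_t$ and $h_s\perp h_t$ for $t>s$. We check by induction that the algorithm maps $x_i$ to $x_{i+1}$. It suffices to show that the span of the stored normals contains $x_i-x_{i+1}$ and is orthogonal to $x_{i+1}$.

At iteration $3t$, we have $x_{3t+1}\in M_1$ and $x_{3t}-x_{3t+1}=f_t-g_t\in M_1^\perp$. So $a_{3t}=f_t-g_t$. For $t\ge1$, the other stored normal is a multiple of $h_{t-1}$. It is orthogonal to $f_t$ by (R3), and to $p_t$ by (R1) and (R2), hence to $x_{3t+1}$.

At iteration $3t+1$, we have $p_t\in M_2$, so $a_{3t+1}=f_t$. The span of the stored normals is $\bspan\{f_t,g_t\}$. It contains $x_{3t+1}-y_t$, and it is orthogonal to $y_t$ by (R2).

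At iteration $3t+2$, the orthogonality of the $h_s$ and (R3) give $a_{3t+2}=\langle h_t,y_t\rangle h_t/\|h_t\|^2$. By (R2), $\langle h_t,y_t\rangle=\lambda_t\|w_t\|^2>0$. So the span of the stored normals is $\bspan\{f_t,h_t\}=\bspan\{h_t,w_t\}$. It contains $w_t=y_t-x_{3t+3}$ and is orthogonal to $x_{3t+3}$.

It remains to find such an inner product for which $\{y_t\}$ is not Cauchy.

\textbf{Step 3: An inner product for the limiting case $\lambda_t=0$.}
Define a symmetric bilinear form $B_0$ on $V$ by
\begin{gather*}
B_0(p_s,p_t)=\langle u_s,u_t\rangle\quad(s\ne t),\qquad B_0(p_t,p_t)=\|u_t\|^2+\sigma_t+\alpha_t^2,\\
B_0(f_t,f_t)=B_0(g_t,g_t)=B_0(g_t,p_t)=\alpha_t^2,\qquad B_0(g_t,g_{t+1})=4\alpha_{t+1}^2,
\end{gather*}
with value zero on all other pairs of basis vectors. Then (R1) and the first half of (R2) hold for $B_0$ by inspection. The second half holds because, for $t\ge1$,
\begin{align*}
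B_0(y_{t-1},p_t)&=\|u_t\|^2+\sigma_t=B_0(x_{3t},p_t),\\
B_0(y_{t-1},2f_t-g_t)&=4\alpha_t^2=B_0(x_{3t},2f_t-g_t).
\end{align*}

Let $U:V\to\ell^2$ be linear, with $Up_t=u_t$ and $Uf_t=Ug_t=0$. For a finite sum $z=\sum_t\alpha_t^{-1}(\pi_tp_t+\phi_tf_t+\gamma_tg_t)$, put $|z|^2=\sum_t(\pi_t^2+\phi_t^2+\gamma_t^2)$. Then
\[
B_0(z,z)\ge\|Uz\|^2+\sum_t(3\pi_t^2+2\pi_t\gamma_t+\gamma_t^2+\phi_t^2)+8\sum_t\frac{\alpha_{t+1}}{\alpha_t}\gamma_t\gamma_{t+1}.
\]
Here $3\pi_t^2+2\pi_t\gamma_t+\gamma_t^2\ge\pi_t^2+\frac12\gamma_t^2$, and the last term is at least $-\frac14\sum_t\gamma_t^2$. Hence
\begin{equation}\label{eq:B0}
B_0(z,z)\ge\|Uz\|^2+\tfrac14|z|^2.
\end{equation}

\textbf{Step 4: Perturbing to $\lambda_t>0$.}
Put $\eta_t=2^{-t-3}\alpha_t$. Let $\mathcal B$ be the Banach space of symmetric bilinear forms $\Phi$ on $V$ that vanish on each $V_t\times V_t$ and have finite norm
\[
\|\Phi\|:=\sup\Big\{\frac{|\Phi(b,b')|}{\eta_s\eta_t}:s,t\ge0,\ b\in\{p_s,f_s,g_s\},\ b'\in\{p_t,f_t,g_t\}\Big\}.
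\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Phi}
|\Phi(z,z)|\le\|\Phi\|\Big(3\sum_{t\ge0}4^{-t-3}\Big)|z|^2=\tfrac1{16}\|\Phi\|\,|z|^2.
\end{equation}
Given $\Phi\in\mathcal B$, write $B=B_0+\Phi$. Define a symmetric form $\Psi=T\Phi$, vanishing on each $V_t\times V_t$, by requiring for all $s<t$ that
\begin{align*}
&\Psi(f_s,p_t)=0,\quad\Psi(f_s,y_t)=-\lambda_sB(w_s,y_t),\quad\Psi(f_s,f_t)=-\lambda_sB(w_s,f_t),\\
&\Psi(y_s,p_t)=0,\quad\Psi(y_s,x_{3t})=0,\quad\Psi(y_s,f_t)=-\lambda_tB(w_t,y_s),\\
&\Psi(p_s,f_t)=0,\quad\Psi(x_{3s+1},f_t-g_t)=0,\quad\Psi(f_s-g_s,x_{3t+1})=0.
\end{align*}
The first two rows prescribe $\Psi(f_s,\cdot)$ and $\Psi(y_s,\cdot)$ on bases of $V_t$. Since $x_{3s+1}=p_s+f_s$ and $f_s-g_s=f_s+y_s-p_s$, the third row then prescribes $\Psi(p_s,\cdot)$ on the basis $f_t,\,f_t-g_t,\,x_{3t+1}$. So the system has a unique solution on $V_s\times V_t$. Its coefficient matrix does not depend on $s$ or $t$. The values of $\Psi$ on pairs of basis vectors are therefore at most an absolute constant $c_0$ times the largest absolute value of the three right-hand sides involving $B$.

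For each $s$ there is $L_s>0$ such that
\[
|B_0(w_s,b)|\le L_s\eta_s\eta_t\quad\text{and}\quad|\Phi(w_s,b)|\le L_s\|\Phi\|\eta_s\eta_t
\]
for all $t$, all $b\in\{y_t,f_t\}$ and all $\Phi\in\mathcal B$. Indeed, $w_s$ is a fixed vector in $V_s+V_{s+1}$, and $B_0(w_s,\cdot)$ vanishes on all but finitely many $V_t$ by Step 1. Choose $\lambda_s=1/(2c_0L_s)$. Then $T$ is an affine map of $\mathcal B$ into itself, with $\|T0\|\le\frac12$ and Lipschitz constant at most $\frac12$. It has a fixed point $\Phi$, and $\|\Phi\|\le1$.

Consider $B=B_0+\Phi$ for this fixed point. Since $\Phi$ vanishes on each $V_t\times V_t$, the six homogeneous equations show that $B$ inherits (R1) and (R2) from $B_0$. The other three equations give (R3), because $B_0(f_s,\cdot)$ vanishes on $V_t$ for $t\ne s$. By \eqref{eq:B0} and \eqref{eq:Phi},
\[
B(z,z)\ge\|Uz\|^2+\tfrac3{16}|z|^2.
\]
Thus $B$ is an inner product, and in its norm $\|y_s-y_t\|\ge\|u_s-u_t\|$. So $\{y_t\}$ is not Cauchy.
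\end{proof}

\begin{rem}
(Longer windows and Algorithm \ref{alg:2}) Add $M_4=X$ to this example, and insert $q-2$ iterations with $l_i=4$ after each original iteration. These have zero normals and do not move the iterate. Hence for every $q\ge2$, storing the last $q$ hyperplanes can fail under (A). Algorithm \ref{alg:2} can also fail under (A), since for $M_1=X$ it is Algorithm \ref{alg:1} applied to the remaining subspaces.
\end{rem}

\begin{rem}
(Connection to sequential subspace optimization) Consider a solvable equation $Ax=y$, with $A$ a bounded linear operator between Hilbert spaces. After translating and scaling, we may assume $y=0$ and $\|A\|\le1$. With gradients as search directions, the method of \cite{SSL} is Step 2 of Algorithm \ref{alg:1} with $a_i=A^*Ax_i$. Take $Y=X$, $M=\ker A$, $r(z)=\|Az\|$ and $s_i=\mu_i=\|Ax_i\|$. Parts (1) and (2) of Proposition \ref{prop:basic} still hold, and all indices are $1$-remote. When $\nu_i=0$, the proof of Theorem \ref{thm:main} needs nothing else about the seminorm $r$. So this method converges strongly with any $q$-memory, without a bound on its coefficients or a closed range assumption.
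\end{rem}

\section{Performance of acceleration}

The estimates above also give an error bound, valid for every starting point.

\begin{thm}\label{thm:rate}
(Error bound) Let $\{J_i\}$ be a $q$-memory and let all indices be $\tau$-remote, as in Corollary \ref{cor:memory}. Put $\gamma=1/(1+4\kappa(C))$, with $C$ from Proposition \ref{prop:Cauchy}. For any vectors $\zeta_l\in M_l^\perp$, let
\[
\Delta=\dist(x_0,M),\qquad L=\sum_l\|\zeta_l\|,\qquad\eta=\Big\|x_0-P_Mx_0-\sum_l\zeta_l\Big\|.
\]
Then for all $n\ge1$,
\begin{equation}\label{eq:rate}
\|x_n-P_Mx_0\|\le\max\Big\{2\eta,\ \Delta^{1-\gamma}\Big(\frac{2L}{\tau\sqrt n}\Big)^{\gamma}\Big\}.
\end{equation}
In particular, the error is $O(n^{-\gamma/2})$ if $x_0-P_Mx_0\in M_1^\perp+\dots+M_k^\perp$.
\end{thm}

\begin{proof}
Subtracting $P_Mx_0$ from all iterates, we may assume $P_Mx_0=0$. Write $\kappa=\kappa(C)$ and $e_i=\|x_i\|^2$. Suppose that $\|x_n\|>2\eta$. For $i\le n$, $x_i$ is then a nonzero vector of $M^\perp$, so $r(x_i)>0$. Define
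\[
L_i:=L+\kappa\sum_{h<i}\frac{e_h-e_{h+1}}{\min_{j\le h}r(x_j)}.
\]
Lemma \ref{lem:elim}, with $G_i=J_i$, $\nu_i=0$, $m=u=0$ and $\Gamma=C$, gives
\[
e_i=\langle x_0,x_i\rangle-\langle x_0-x_i,x_i\rangle\le\eta\|x_i\|+L_ir(x_i).
\]
Hence $L>0$ and $r(x_i)\ge e_i/(2L_i)$. The last quantity is nonincreasing in $i$, so it is also a lower bound for $\min_{j\le i}r(x_j)$. For $i<n$, it follows that
\[
L_{i+1}\le L_i\Big(1+2\kappa\frac{e_i-e_{i+1}}{e_i}\Big)\le L_i\Big(\frac{e_i}{e_{i+1}}\Big)^{2\kappa}.
\]
Thus $L_i\le L(e_0/e_i)^{2\kappa}$. Put $\omega_i=(e_i/e_0)^{1/\gamma}$ and $\theta=\tau^2\Delta^2/(4L^2)$. Then
\[
e_i-e_{i+1}\ge\mu_i^2\ge\frac{\tau^2e_i^2}{4L_i^2}\ge\theta\omega_ie_i.
\]
As $1/\gamma\ge1$, we get $\omega_{i+1}\le\omega_i(1-\theta\omega_i)$, and so $1/\omega_{i+1}\ge1/\omega_i+\theta$. Therefore $\omega_n\le1/(n\theta)$, which gives \eqref{eq:rate}.
\end{proof}

\begin{cor}
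(Slowly growing memory) Corollary \ref{cor:memory} remains true if the sets $J_i$ only satisfy $J_i\subset J_{i-1}\cup\{i\}$ and $|J_i|=o(\sqrt{\log\log i})$.
\end{cor}

\begin{proof}
The proof of \eqref{eq:rate} involves only the first $n$ iterations, so we may use it with $q=\max_{i<n}|J_i|$. By Proposition \ref{prop:Cauchy}, the resulting exponents $\gamma_n$ satisfy $\gamma_n\log n\to\infty$. Hence $\limsup_n\|x_n-P_Mx_0\|\le2\eta$. Since $\sum_lM_l^\perp$ is dense in $M^\perp$, the number $\eta$ can be made arbitrarily small.
\end{proof}

Our last example shows that Theorem \ref{thm:main} covers runs outside Theorem \ref{thm:Pang}, even when (A) holds.

\begin{example}\label{exa:long}
(Long steps) Under (B$'$), formula \eqref{eq:dual} gives $\|d_i\|^2=\langle d_i,x_i\rangle\le\sqrt{2kK}\,\|d_i\|\,r(x_i)$, so $\|d_i\|/r(x_i)$ is bounded. We describe a run in which this ratio is unbounded.

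Let $X$ be an orthogonal sum of planes. Let $M_1$ and $M_2$ be sums of lines that make the angle $1/n$ in the $n$th plane, and let $x_0\in M_2$ have a nonzero component $x_0^{(n)}$ in every plane. Run Algorithm \ref{alg:1} in the order $1,2,1,2,\dots$. Take $J_i=\{i\}$, except at certain nonconsecutive indices $i\ge2$, where $J_i=\{i-1,i\}$.

We have $x_{i+1}\in M_{l_i}$ for all $i$. Indeed, at an exceptional index, $x_{i-1}\in M_{l_i}$ by induction, so $P_{M_{l_i}^\perp}a_{i-1}=-a_i$. Then $P_{M_{l_i}^\perp}x_{i+1}$ is both a multiple of $a_i$ and orthogonal to $a_i$, hence zero. Consequently all indices are $1$-remote, and Corollary \ref{cor:memory} applies. At an exceptional index, \eqref{eq:two} gives
\[
\frac{\|d_i\|}{r(x_i)}=\Big(1-\frac{\|a_i\|^2}{\|a_{i-1}\|^2}\Big)^{-1/2}.
\]
Since $\|a_j^{(n)}\|=\sin(1/n)\|x_j^{(n)}\|$, induction on $m$ shows that $\|x_m^{(n)}\|/\|x_0^{(n)}\|\to1$ as $n\to\infty$. Along ordinary steps starting from $x_m$,
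\[
\|a_{m+h}\|^2=\sum_n\sin^2(1/n)\cos^{2h}(1/n)\,\|x_m^{(n)}\|^2.
\]
This does not decay geometrically in $h$, so the ratios of consecutive terms come arbitrarily close to $1$. Choosing the exceptional indices one after another, we can make $\|d_i\|/r(x_i)$ unbounded. Thus (B$'$) fails. Condition (B) fails at $i=1$, since $a_0\notin\bspan\{a_1\}$.
\end{example}

\section{Conclusion}

A bounded memory of remote hyperplanes preserves the strong convergence of alternating projections, whatever the deletion rule and the angles between the normals. Without remoteness, two stored hyperplanes can destroy it. We have not settled the case of Algorithm \ref{alg:1} for two subspaces used alternately, with the last $q\ge3$ hyperplanes stored and no test for remoteness. We also do not claim that the exponent $\gamma$ or the permitted growth of the memory is optimal.

\end{document}
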